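# Dimension-free maximum entropy principles for Goemans-Williamson rounding with applications to worst-case prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign of a Gaussian vector is a popular substitute for the maximum entropy (Ising) distribution with the same pairwise moments. We ask what fraction of its multi-information, the entropy it lacks compared with independent bits, those moments account for. We show that the fraction is at least $1/25$ in every dimension and for every correlation matrix $\Sigma$, including singular ones. The proof determines the multi-information from the spectrum of $\Sigma$ up to universal constants. If $\Sigma$ is within $\delta$ of the identity in operator norm, the fraction is $1-O(\delta^4)$ and the KL divergence to the Ising model is $O(n\delta^6)$. These exponents are optimal.

We also bound the probability of each individual outcome from below. As a consequence, the sign of a Gaussian compresses *every* binary source with second moments $\Sigma$, saving at least a constant fraction of its own multi-information.

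## 1 Introduction

**Entropy of hyperplane rounding** The rounding of Goemans and Williamson (1995) turns a correlation matrix $\Sigma$ into the distribution $\tilde\mu$ of $\mathrm{sign}(g)$, where $g\sim\mathcal N(0,\Sigma)$. In neuroscience it is called the dichotomized Gaussian. Bethge and Berens (2007) found numerically that its entropy is very close to that of $\mu^*$, the maximum entropy distribution with the same pairwise moments. Li and Risteski (2016) gave a worst-case counterpart: once a suitable multiple of the identity is added to $\Sigma$, the entropy of $\tilde\mu$ is linear in $n$, and so within a constant factor of the maximum.

Linear entropy leaves open how much $\tilde\mu$ resembles $\mu^*$. The usual measure of this (Schneidman et al., 2006) compares the entropy *deficits*

$$\mathcal I=n\log 2-H(\tilde\mu),\qquad \mathcal I_2=n\log 2-H(\mu^*).$$

Here $\mathcal I$ is the multi-information of $\tilde\mu$, and $\mathcal I_2\le\mathcal I$ is the part forced by its pairwise moments. For a general distribution the ratio can vanish: $n$ pairwise independent bits can have entropy $O(\log n)$. The sign of a Gaussian has interactions of all even orders, and these could accumulate as $n$ grows. This suggests the following question:

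*What fraction of the multi-information of hyperplane rounding is due to its pairwise moments, in the worst case over $n$ and $\Sigma$?*

We prove that the fraction is bounded below by a universal constant, with no added noise. We also find the worst-case rate at which it tends to one as correlations weaken.

**Prediction** A maximum entropy distribution is useful partly because it has the same expected logarithmic loss on every source with the prescribed moments (Csiszár, 1975; Topsøe, 1979). High entropy alone gives no such protection, since a distribution of high entropy can miss the support of the source entirely. We show that hyperplane rounding has an approximate form of this property too.

## 2 Statements of results and prior work

Logarithms are natural, $\|\cdot\|$ is the operator norm, and $c,C$ are positive universal constants that may change from line to line. A correlation matrix is positive semidefinite with unit diagonal. Write $Y=\mathrm{sign}(g)\sim\tilde\mu$ and $\mathcal G=2/\pi$. The second moment matrix of $Y$ is $M=\mathcal G\arcsin\Sigma$, taken entrywise. The distribution of Li and Risteski corresponds to the correlation matrix $\Sigma_\beta=(\Sigma+\beta I)/(1+\beta)$, so it is covered by all our results.

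**Multi-information** Let $\omega(t)=t^2/2$ for $|t|\le1$ and $\omega(t)=|t|-1/2$ otherwise. If $\Sigma$ has eigenvalues $\lambda_j$, put

$$\mathcal S(\Sigma)=\sum_j\omega(\lambda_j-1).$$

**Theorem 2.1 (Main).** *For every correlation matrix $\Sigma$,*

$$0.094\,\mathcal S(\Sigma)\le\mathcal I_2\le\mathcal I\le2.34\,\mathcal S(\Sigma).$$

*In particular, $\mathcal I_2\ge\mathcal I/25$.*

The closest prior work is by Macke et al. (2011), who compare the two entropies for large populations with identical correlations. Wainwright and Jordan (2006) and Beyler and Bach (2024) bound binary entropy from above using second moments. In the other direction, data processing gives $\mathcal I\le-\frac12\log\det\Sigma$, which is infinite for the singular matrices that semidefinite programs produce. Leake and Vishnoi (2020) give a maximum entropy interpretation of the Gaussian before signs are taken. We know of no earlier two-sided estimate of $\mathcal I$ valid for all $\Sigma$.

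**Distance to the Ising model** By the Pythagorean identity of Csiszár (1975), $\mathcal I-\mathcal I_2=\mathrm{KL}(\tilde\mu\|\mu^*)$. Let

$$\rho_i=\mathrm{Var}\big(\mathbb E[g_i\mid g_{-i}]\big)$$

be the fraction of the variance of $g_i$ explained by the other coordinates.

**Theorem 2.2.** *For every correlation matrix $\Sigma$,*

$$\mathcal I-\mathcal I_2\le C\min\{1,\|\Sigma-I\|^2\}\sum_i\rho_i^2.$$

*In particular, if $\|\Sigma-I\|\le\delta\le1/2$, then $\mathrm{KL}(\tilde\mu\|\mu^*)\le Cn\delta^6$ and $\mathcal I_2\ge(1-C\delta^4)\mathcal I$.*

Section 4.1 shows that both terms in the minimum are of the right order in the worst case.

The theorem gives a sampler that matches moments exactly. Given a correlation matrix $M$ with $\|M-I\|\le\delta\le1/5$, take $\Sigma=\sin(\pi M/2)$. By Lemma 3.3 it is a correlation matrix within $2.31\delta$ of $I$. One Gaussian draw then yields a sample whose law has moments $M$ and is within $O(\sqrt n\,\delta^3)$ of $\mu^*$ in total variation. No potentials need to be fitted.

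As another example, let $\Sigma$ be the Gram matrix of $n$ independent uniform unit vectors in $\mathbb R^d$, with $d\gg n$. With high probability $\delta=O(\sqrt{n/d})$ and $\mathcal I=\Theta(n^2/d)$. So $\tilde\mu$ approaches an Ising model in KL divergence once $d\gg n^{4/3}$, while it approaches the uniform distribution only when $d\gg n^2$.

Approximate agreement of the two models for small correlations in fixed dimension goes back to Cox and Wermuth (2002). Roudi et al. (2009) caution that the success of pairwise models on small systems need not extend to large ones. Theorem 2.2 is uniform in $n$.

**Provable prediction** Write $\Sigma^+$ for the pseudoinverse.

**Theorem 2.3.** *For every correlation matrix $\Sigma$ and every $x\in\{-1,1\}^n$ in its range,*

$$\tilde\mu(x)\ge2^{-n}\exp\left(\frac{n-x^\top\Sigma^+x}{\pi}+c\,\mathcal I\right).$$

*Consequently, every distribution $\mu$ on $\{-1,1\}^n$ with second moment matrix $\Sigma$ satisfies*

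$$\mathbb E_{x\sim\mu}\log\frac1{\tilde\mu(x)}\le n\log2-c\,\mathcal I.$$

The proof uses the doubling method for centered Gaussian correlation inequalities of Nakamura and Tsuji (2025); see also Milman (2025). The statement that $x^\top\Sigma^+x\le n$ implies $\tilde\mu(x)\ge2^{-n}$ is a case of the Gaussian comparison in the work of Mulgund (2026) on the weak simplex conjecture, which also uses exponential tilting. We claim no novelty for $c=0$. Our contribution is the gain $c\,\mathcal I$.

## 3 A spectral formula for the multi-information

We prove Theorem 2.1 by bounding $\mathcal I$ from above and then $\mathcal I_2$ from below.

The difficulty in the upper bound comes from small eigenvalues. We handle them with the following result, which builds on Ball (1989) and Rudelson and Vershynin (2015).

**Theorem 3.1 (Livshyts et al., 2016).** *Suppose $X\in\mathbb R^n$ has independent coordinates with densities bounded by $B$. Its orthogonal projection onto any subspace of dimension $k<n$ has density at most $(\sqrt2B)^k$ almost everywhere.*

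**Lemma 3.1.** $\mathcal I\le2.34\,\mathcal S(\Sigma)$.

*Proof.* Both sides are continuous in $\Sigma$, so assume $\Sigma\succ0$. Let $F$ be spanned by the eigenvectors with eigenvalue below $\lambda_0=1/(8e)$, and let $k=\dim F<n$. Write $g=u+w$, where $u\in F$ and $w\in F^\perp$ are independent. Let $w'$ be a standard Gaussian in $F^\perp$. For fixed $u$, denote the laws of $\mathrm{sign}(u+w)$ and $\mathrm{sign}(u+w')$ by $p_u$ and $q_u$.

If $z\sim\mathcal N(0,I)$, then $q_u$ is the law of $\mathrm{sign}(z)$ given $P_Fz=u$. Conditioned on $\mathrm{sign}(z)=y$, the coordinates of $z$ are independent with densities at most $\sqrt{2/\pi}$. Bayes' rule and Theorem 3.1 give, for almost every $u$,

$$2^nq_u(y)\le\frac{(4/\pi)^{k/2}}{(2\pi)^{-k/2}e^{-|u|^2/2}}=8^{k/2}e^{|u|^2/2}.$$

By concavity of entropy and then data processing,

$$
\begin{aligned}
\mathcal I&\le\mathbb E_u\Big[\mathrm{KL}(p_u\|q_u)+\mathbb E_{y\sim p_u}\log\big(2^nq_u(y)\big)\Big]\\
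&\le\mathrm{KL}(w\|w')+\tfrac k2\log8+\tfrac12\mathbb E|u|^2\\
&=\tfrac12\sum_{\lambda_j\ge\lambda_0}(\lambda_j-1-\log\lambda_j)+\tfrac12\sum_{\lambda_j<\lambda_0}(\lambda_j+\log8).
\end{aligned}
$$

Divide the contribution of an eigenvalue $\lambda$ by $\omega(\lambda-1)$. This ratio increases on $[0,\lambda_0]$, decreases on $[\lambda_0,2]$, and is at most $1$ for $\lambda\ge2$. Its maximum is $(\lambda_0+\log8)/(1-\lambda_0)^2<2.34$. ∎

For the lower bound we use a variational formula. For symmetric $B$,

$$\mathrm{tr}\,\omega(B)=\min_{B=B_1+B_2}\Big\{\tfrac12\|B_1\|_F^2+\|B_2\|_*\Big\},\tag{1}$$

where $\|\cdot\|_*$ is the trace norm. To see this, obtain $G$ from $B$ by clipping its eigenvalues to $[-1,1]$. The left side equals $\langle G,B\rangle-\frac12\|G\|_F^2$. This is at most the objective for any decomposition, with equality at $B_1=G$.

The entropy deficit of a $\pm1$ variable with mean $b$ is

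$$\iota(b)=\sum_{l\ge1}\frac{b^{2l}}{2l(2l-1)}=\frac{b^2}2+\frac{b^4}{12}+\cdots,$$

and the coefficients sum to $\log2$. The next lemma starts from the familiar link between entropy and sequential prediction (see Ordentlich and Shayevitz, 2015).

**Lemma 3.2.** *Let $X\in\{-1,1\}^n$ have second moment matrix $M$. Let $r_i$ be the squared $L^2$ norm of the projection of $X_i$ onto the span of $X_1,\dots,X_{i-1}$, which depends only on $M$. Then*

$$n\log2-H(X)\ge\sum_i\Big(\frac{r_i}2+\frac{r_i^2}{12}\Big)\ge\frac7{30}\mathcal S(M).$$

*Proof.* By the chain rule, the left side is $\sum_i\mathbb E\,\iota(b_i)$ with $b_i=\mathbb E[X_i\mid X_{<i}]$. Since $\mathbb Eb_i^2\ge r_i$, Jensen's inequality gives the first bound.

Gram-Schmidt gives $M=(D+N)(D+N)^\top$, where $D$ is diagonal with $D_{ii}^2=1-r_i$, and $N$ is strictly lower triangular with squared row norms $r_i$. Thus

$$M-I=\big(DN^\top+ND-\mathrm{diag}(r)\big)+NN^\top.$$

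Using this decomposition in (1) yields $\mathcal S(M)\le\sum_i(2r_i+r_i^2/2)$. Finally,

$$\frac r2+\frac{r^2}{12}-\frac7{30}\Big(2r+\frac{r^2}2\Big)=\frac{r-r^2}{30}\ge0\quad\text{for }r\in[0,1].\qquad∎$$

It remains to pass from the spectrum of $M$ to that of $\Sigma$.

**Lemma 3.3.** *Let $M$ be a correlation matrix and $\Sigma=\sin(\pi M/2)$ entrywise. Then $\mathcal S(\Sigma)\le\frac{\pi^2}4\mathcal S(M)$ and $\|\Sigma-I\|\le\sinh(\pi/2)\|M-I\|$.*

*Proof.* Writing $\circ$ for the entrywise product, we have $\Sigma-I=W\circ(M-I)$ with

$$W=\sum_{l\ge0}\frac{(-1)^l(\pi/2)^{2l+1}}{(2l+1)!}M^{\circ2l}.$$

Each $M^{\circ2l}$ is a correlation matrix, so entrywise multiplication by it increases neither the trace norm nor the operator norm. Hence multiplication by $W$ increases these norms by a factor of at most $\sinh(\pi/2)<2.31<\pi^2/4$.

Also $|W_{ij}|\le\pi/2$, because $|\sin t|\le|t|$. So the squared Frobenius norm grows by a factor of at most $\pi^2/4$. Now multiply an optimal decomposition of $M-I$ in (1) by $W$. ∎

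Lemma 3.2 for $\mu^*$ and Lemma 3.3 give $\mathcal I_2\ge\frac{14}{15\pi^2}\mathcal S(\Sigma)\ge0.094\,\mathcal S(\Sigma)$. With Lemma 3.1, this proves Theorem 2.1.

## 4 Distance to the Ising model

We now prove Theorem 2.2. The main step shows that the best prediction of one sign from the others is nearly linear.

**Preliminaries on conditional means** Assume for now that all $\rho_i\le1/2$, so that $\Sigma\succ0$. Rescale $g_i$ to $\hat g_i=g_i/\sqrt{1-\rho_i}$, which preserves signs. The inverse covariance of $\hat g$ is $I-J$, where $J$ has zero diagonal and $J\prec I$. Put $h=J\hat g$. Given $\hat g_{-i}$, the variable $\hat g_i$ has law $\mathcal N(h_i,1)$, and

$$\tau_i:=\mathbb Eh_i^2=\big(J^2(I-J)^{-1}\big)_{ii}=\frac{\rho_i}{1-\rho_i}\le2\rho_i.$$

With $v=1-\mathcal G$, define

$$A=J(I-vJ)^{-1},\qquad L_i=\mathcal G\sum_{j\ne i}A_{ij}Y_j,\qquad b_i=\mathbb E[Y_i\mid Y_{-i}].$$

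Every eigenvalue $t$ of $J$ is below $1$, so $\|A\|\le\min\{3,\|J\|/\mathcal G\}$. Moreover, $A=J+vJ^2(I-vJ)^{-1}$ and $0<v/(1-vt)\le1/(1-t)$. Therefore $0\le A_{ii}\le\tau_i$.

**Lemma 4.1.** *We have $\mathbb Eb_i^{2l}\le C\rho_i^l$ for $l=1,2,3$, and*

$$\sum_i\mathbb E(b_i-L_i)^2\le C\sum_i\rho_i^3+C\|A\|^2\sum_i\rho_i^2.$$

*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Since

$$b_i=\mathbb E[2\Phi(h_i)-1\mid Y_{-i}]\tag{2}$$

and $|2\Phi(t)-1|\le|t|$, the moment bounds follow from Jensen's inequality.

The function $\psi=\varphi/\Phi$ is smooth and grows at most linearly. It has $\psi(0)=\sqrt{\mathcal G}$ and $\psi'(0)=-\mathcal G$. The formula for the mean of a truncated normal therefore gives

$$\mathbb E[\hat g_i\mid\hat g_{-i},Y_i]=h_i+Y_i\psi(Y_ih_i)=\sqrt{\mathcal G}\,Y_i+vh_i+O(h_i^2).$$

Take expectations given $Y$ and write $m=\mathbb E[\hat g\mid Y]$. We obtain $m=\sqrt{\mathcal G}\,Y+vJm+e$, where $\mathbb E|e|^2\le C\sum_i\rho_i^2$. Solving for $m$,

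$$\mathbb E[h\mid Y]=Jm=\sqrt{\mathcal G}\,AY+Ae.$$

Substitute this into (2), using $|2\Phi(t)-1-\sqrt{\mathcal G}\,t|\le|t|^3$:

$$b_i-L_i=\mathcal GA_{ii}b_i+\sqrt{\mathcal G}\,\mathbb E[(Ae)_i\mid Y_{-i}]+O\big(\mathbb E[|h_i|^3\mid Y_{-i}]\big).$$

The first and last terms each have second moment at most $C\rho_i^3$. The second moments of the middle terms sum to at most $\|A\|^2\,\mathbb E|e|^2$. ∎

**General case** We apply Lemma 4.1 along a random ordering of the coordinates.

**Lemma 4.2.** *For every correlation matrix, $\mathcal I-\mathcal I_2\le C\sum_i\rho_i^2$.*

*Proof.* Deleting a coordinate lowers the maximum entropy by at most $\log2$. It increases neither $H(Y)$ nor any remaining $\rho_i$. At most $4\sum_i\rho_i^2$ coordinates have $\rho_i>1/2$, so we may delete them all.

For $i\in T\subseteq[n]$, let $b_{i,T}=\mathbb E[Y_i\mid Y_{T\setminus i}]$. Let $r_{i,T}$ be the squared norm of the projection of $Y_i$ onto the span of $Y_{T\setminus i}$, and put

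$$\Delta_{i,T}=\mathbb E\,\iota(b_{i,T})-\tfrac12r_{i,T}\le\tfrac12\big(\mathbb Eb_{i,T}^2-r_{i,T}\big)+\mathbb Eb_{i,T}^4.$$

The expression in parentheses is the squared distance from $b_{i,T}$ to that span. Lemma 4.1 applied to $g_T$, together with $\|A\|\le3$, gives

$$\sum_{i\in T}\Delta_{i,T}\le C\sum_{i\in T}\rho_i^2.\tag{3}$$

For an ordering $i_1,\dots,i_n$, set $T_k=\{i_1,\dots,i_k\}$. The chain rule for $\tilde\mu$ and Lemma 3.2 for $\mu^*$ give

$$\mathcal I-\mathcal I_2\le\sum_k\Delta_{i_k,T_k}.$$

Choose the ordering uniformly at random. Given $T_k$, the index $i_k$ is uniform in $T_k$. By (3), each of the $n$ terms has expectation at most $\frac Cn\sum_i\rho_i^2$. ∎

**Well-conditioned case** To gain the factor $\|\Sigma-I\|^2$, we compare $\tilde\mu$ with an explicit Ising model. We use the following form of approximate tensorization of entropy.

**Theorem 4.1 (Anari et al., 2022, 2024; Lee, 2024).** *Let $q(x)\propto\exp(\frac12x^\top Bx)$ on $\{-1,1\}^n$, with $0\preceq B\preceq\frac12I$. Every distribution $p$ satisfies*

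$$\mathrm{KL}(p\|q)\le C\sum_i\mathbb E_{x\sim p}\,\mathrm{KL}\big(p(\cdot\mid x_{-i})\,\|\,q(\cdot\mid x_{-i})\big).$$

*Proof of Theorem 2.2.* Put $\delta=\|\Sigma-I\|$. When $\delta\le1/2$, the Gaussian regression formula gives

$$\rho_i\le2\sum_{j\ne i}\Sigma_{ij}^2\le2\delta^2.\tag{4}$$

In that range $\mathcal S(\Sigma)=\frac12\|\Sigma-I\|_F^2\le n\delta^2/2$. So the last two assertions of the theorem follow from the first, (4), and Theorem 2.1. By Lemma 4.2, it suffices to prove the first assertion for $\delta\le1/9$.

The eigenvalues of $I-J$ lie between $\frac{1-\delta}{1+\delta}$ and $\frac{1+\delta}{1-\delta}$. Hence

$$\|\mathcal GA\|\le\|J\|\le\frac{2\delta}{1-\delta}\le\frac14.$$

Let $q(x)\propto\exp(\frac{\mathcal G}2x^\top Ax)$. Adding $I/4$ to $\mathcal GA$ does not change $q$, so Theorem 4.1 applies. As $\mu^*$ and $\tilde\mu$ have the same second moments,

$$H(\mu^*)\le-\mathbb E_{\mu^*}\log q=-\mathbb E_{\tilde\mu}\log q.$$

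The conditional mean of coordinate $i$ under $q$ is $\tanh L_i$. Therefore

$$\mathcal I-\mathcal I_2\le\mathrm{KL}(\tilde\mu\|q)\le C\sum_i\mathbb E\big[\iota(b_i)-b_iL_i+\log\cosh L_i\big].\tag{5}$$

The fourth-order terms in (5) nearly cancel. For $|b|\le1$ and all real $L$,

$$
\begin{aligned}
\iota(b)-bL+\log\cosh L&\le\tfrac12(b-L)^2+\tfrac1{12}(b^4-L^4)+C(b^6+L^6)\\
&\le(b-L)^2+C(b^6+L^6),
\end{aligned}
$$

where we used $|b^4-L^4|\le|b-L|(|b|+|L|)^3$.

To bound $\mathbb EL_i^6$, we use that $Y$ is subgaussian, as in Barber and Kolar (2018). Write $g=g'+z/\sqrt2$, with $z$ an independent standard Gaussian and $\mathrm{Cov}(g')\preceq I$. Given $g'$, the signs are independent. The conditional mean of $\langle a,Y\rangle$ is a centered, $C|a|$-Lipschitz function of $g'$. Hoeffding's inequality and Gaussian concentration thus give $\mathbb E\langle a,Y\rangle^6\le C|a|^6$.

Since $\|J\|\le1/4$, we have $(A^2)_{ii}\le C\tau_i$, so $\mathbb EL_i^6\le C\rho_i^3$. By Lemma 4.1 and (4), the right side of (5) is at most

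$$C\sum_i\rho_i^3+C\delta^2\sum_i\rho_i^2\le C\delta^2\sum_i\rho_i^2.\qquad∎$$

### 4.1 Optimality of the exponents

**Common input** Let $g_i=\sqrt\rho\,Z+\sqrt{1-\rho}\,z_i$, with $Z$ and the $z_i$ independent standard normals. Then $\rho_i\le\rho$. Put $b=\mathbb E[Y_1\mid Z]$, so that $M_{ij}=\mathbb Eb^2$ for $i\ne j$. The statistic $\sum_iY_i$ is sufficient for $Z$ and takes $n+1$ values. Hence

$$\mathcal I\ge n\,\mathbb E\iota(b)-\log(n+1).$$

Independent bits of mean $\sqrt{\mathbb Eb^2}$, multiplied by a common random sign, also have moments $M$. So $\mathcal I_2\le n\,\iota(\sqrt{\mathbb Eb^2})$. Comparing the two series term by term with Jensen's inequality,

$$\mathcal I-\mathcal I_2\ge\frac n{12}\mathrm{Var}(b^2)-\log(n+1).$$

As $\rho\to0$, we have $\mathrm{Var}(b^2)\sim2\mathcal G^2\rho^2$. Thus Lemma 4.2 is tight for small $\rho$ and large $n$.

**Disjoint stars** Take $n=4$ and $g_j=tg_1+\sqrt{1-t^2}\,z_j$ for $j=2,3,4$, so that $\|\Sigma-I\|=\Theta(t)$. With $V=2\Phi(t|g_1|/\sqrt{1-t^2})-1$,

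$$16\,\tilde\mu(y)=\mathbb E\prod_{j=2}^4(1+y_1y_jV).$$

Expanding the logarithm, the Fourier coefficient of $\log\tilde\mu$ at $\chi(y)=y_1y_2y_3y_4$ is

$$\kappa=\mathbb EV^3-3\,\mathbb EV\,\mathbb EV^2+2(\mathbb EV)^3+O(t^4)=\mathcal G^2(2\mathcal G-1)t^3+O(t^4).$$

The distribution $\tilde\mu-s\chi/16$ has the same pairwise moments as $\tilde\mu$. Its entropy has derivative $\kappa$ at $s=0$, and second derivative $-1+o(1)$ for $|s|\le\kappa$ as $t\to0$. Taking $s=\kappa$ gives $\mathcal I-\mathcal I_2\ge(1-o(1))\kappa^2/2$.

For $n/4$ independent copies, we get $\mathcal I-\mathcal I_2\ge cnt^6$, while $\mathcal I=\Theta(nt^2)$. So neither exponent in Theorem 2.2 can be increased.

## 5 Provable bounds for prediction

We turn to Theorem 2.3. It suffices to prove its pointwise bound for $\Sigma\succ0$, since $x^\top\Sigma_\beta^{-1}x\to x^\top\Sigma^+x$ as $\beta\downarrow0$ for $x$ in the range of $\Sigma$.

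**Preliminaries on correlation inequalities** Let $\gamma$ be the standard Gaussian measure on $\mathbb R$. The inequality of Šidák (1967) states that a centered Gaussian vector satisfies

$$\Pr[|g_i|\le a_i\text{ for all }i]\ge\prod_i\Pr[|g_i|\le a_i].$$

Integrating over level sets gives $\mathbb E\prod_iu_i(g_i)\ge\prod_i\mathbb Eu_i(g_i)$ for even log-concave functions $u_i$.

For $\theta\in[0,\infty)^n$, put

$$D_\theta=\mathrm{diag}\Big(\sqrt{\theta_i/(1+\theta_i)}\Big),\qquad\Gamma_\theta=\det\big(I+D_\theta(\Sigma-I)D_\theta\big)^{-1/2}.$$

**Warmup: even functions** Strong log-concavity improves Šidák's inequality by a determinant.

**Lemma 5.1.** *If each $\bar u_i(t)=u_i(t)e^{\theta_it^2/2}$ is even and log-concave, then*

$$\mathbb E\prod_iu_i(g_i)\ge\Gamma_\theta\prod_i\int u_i\,d\gamma.$$

*Proof.* Let $\Theta=\mathrm{diag}(\theta)$ and $g'\sim\mathcal N(0,(\Sigma^{-1}+\Theta)^{-1})$. The left side equals

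$$\det(I+\Theta^{1/2}\Sigma\Theta^{1/2})^{-1/2}\;\mathbb E\prod_i\bar u_i(g_i').$$

Replacing $\Theta$ by $\theta_ie_ie_i^\top$ shows that $\mathrm{Var}(g_i')\le1/(1+\theta_i)$. Since $\bar u_i$ is nonincreasing in $|t|$, we get $\mathbb E\bar u_i(g_i')\ge\sqrt{1+\theta_i}\int u_i\,d\gamma$. Now apply Šidák's inequality to $g'$, and use $\det(I+\Theta^{1/2}\Sigma\Theta^{1/2})=\Gamma_\theta^{-2}\prod_i(1+\theta_i)$. ∎

**Centered functions** For a number $\theta\ge0$, call $f\ge0$ *$\theta$-admissible* if $f(t)e^{\theta t^2/2}$ is log-concave and $f\,d\gamma$ is a probability measure of mean zero. Define

$$f^\star(s)=\int f\Big(\frac{s+t}{\sqrt2}\Big)f\Big(\frac{s-t}{\sqrt2}\Big)\,d\gamma(t).$$

Then $f^\star d\gamma$ is the law of the normalized sum of two independent samples from $f\,d\gamma$. By Prékopa's theorem, $f^\star$ is again $\theta$-admissible. For $\zeta\in\mathbb R^n$ and $\mathbf f=(f_1,\dots,f_n)$, write

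$$R(\zeta,\mathbf f)=\mathbb E\Big[e^{\langle\zeta,g\rangle}\prod_if_i(g_i)\Big].$$

**Lemma 5.2.** *If each $f_i$ is $\theta_i$-admissible, then for every $\zeta$,*

$$R(\zeta,\mathbf f)^2\ge\Gamma_\theta\,R(\sqrt2\zeta,\mathbf f^\star)\qquad\text{and}\qquad R(\zeta,\mathbf f)\ge\Gamma_\theta.$$

*Proof.* Express the square using independent copies $g,g'$. The vectors $s=(g+g')/\sqrt2$ and $t=(g-g')/\sqrt2$ are independent, each with covariance $\Sigma$. For fixed $s$, the functions

$$t_i\mapsto f_i\Big(\frac{s_i+t_i}{\sqrt2}\Big)f_i\Big(\frac{s_i-t_i}{\sqrt2}\Big)$$

satisfy the hypothesis of Lemma 5.1. This proves the first inequality.

Let $f_i^{(l)}$ be the result of applying $\star$ a total of $l$ times. Iterating the first inequality gives

$$\Big(\frac{R(\zeta,\mathbf f)}{\Gamma_\theta}\Big)^{2^l}\ge\frac1{\Gamma_\theta}\,\mathbb E\Big[\mathbf 1_{\langle\zeta,g\rangle\ge0}\prod_if_i^{(l)}(g_i)\Big].$$

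Each density $f_i\varphi$ is bounded and centered, with finite positive variance. By the local central limit theorem, $f_i^{(l)}$ converges pointwise to a strictly positive function. By Fatou's lemma, the right side has positive limit inferior. Hence $R(\zeta,\mathbf f)/\Gamma_\theta\ge1$. ∎

The function describing an orthant is only $0$-admissible. The key observation is that, after one doubling, a strongly log-concave part can be split off from it.

*Proof of Theorem 2.3.* Changing signs of coordinates preserves $\mathcal I$, so assume $x=\mathbf 1$. Put $a=\sqrt{2/\pi}$ and

$$f(t)=2e^{-a^2/2-at}\,\mathbf 1_{t>-a}.$$

The measure $f\,d\gamma$ is the law of $|Z|-a$ for a standard normal $Z$, so $f$ is $0$-admissible. Translating the Gaussian integral by $a\mathbf 1$ gives

$$\tilde\mu(\mathbf 1)=2^{-n}\exp\Big(\frac{n-\mathbf 1^\top\Sigma^{-1}\mathbf 1}{\pi}\Big)R(\zeta,\mathbf f),\tag{6}$$

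where $\zeta=a(I-\Sigma^{-1})\mathbf 1$ and $\mathbf f=(f,\dots,f)$.

For $s>-\sqrt2a$,

$$f^\star(s)=4e^{-a^2-\sqrt2as}\big(2\Phi(s+\sqrt2a)-1\big),$$

and $f^\star$ vanishes elsewhere. On this half-line $(\log f^\star)''<0$, because $\Phi''<0$ on $(0,\infty)$. The half-line contains $[-1,1]$, as $\sqrt2a>1$.

Let $\eta(t)\propto(1-t^2)_+^3$, normalized so that $\int\eta\,d\gamma=1$. This function is $C^2$ and $1$-admissible. For a small enough universal $\varepsilon\in(0,1)$, the function $f^\star-\varepsilon\eta$ is positive on $[-1,1]$, and its logarithm has negative second derivative there. Outside $[-1,1]$ it equals $f^\star$. Thus

$$f^\star=\varepsilon\eta+(1-\varepsilon)f_0$$

with $f_0$ being $0$-admissible.

Let $P$ be a random diagonal matrix with independent Bernoulli$(\varepsilon)$ entries. Apply the first inequality of Lemma 5.2 with $\theta=0$. Expand every factor $f^\star$ as above, and apply the second inequality to each term. This gives

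$$R(\zeta,\mathbf f)^2\ge\mathbb E_P\det\Big(I+\tfrac12P(\Sigma-I)P\Big)^{-1/2}\ge\det\Big(I+\tfrac{\varepsilon^2}2(\Sigma-I)\Big)^{-1/2}.$$

The last step uses convexity of $\det^{-1/2}$ on positive definite matrices, and the fact that $\Sigma-I$ has zero diagonal.

Put $\alpha=\varepsilon^2/2$ and $t_j=\lambda_j-1$. Since $\sum_jt_j=0$,

$$4\log R(\zeta,\mathbf f)\ge\sum_j\big(\alpha t_j-\log(1+\alpha t_j)\big)\ge\sum_j\frac{\alpha^2t_j^2}{2(1+|t_j|)}\ge\frac{\alpha^2}4\mathcal S(\Sigma).$$

Lemma 3.1 and (6) now give the pointwise bound.

Finally, a distribution $\mu$ with second moments $\Sigma$ is supported in the range of $\Sigma$, and $\mathbb E_\mu[x^\top\Sigma^+x]=\mathrm{rank}\,\Sigma\le n$. Averaging the logarithm of the pointwise bound proves the second assertion. ∎

**Two consequences** The prediction guarantee also holds when we round $\Sigma_\beta$ in place of $\Sigma$, with $\mathcal I$ then computed for $\Sigma_\beta$. Indeed, by concavity,

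$$\mathbb E_\mu[x^\top\Sigma_\beta^{-1}x]=\sum_j\frac{(1+\beta)\lambda_j}{\lambda_j+\beta}\le n.$$

Next, let $\mathcal K$ be a compact convex set of correlation matrices containing a nonsingular one, such as the feasible region of a semidefinite relaxation. Let $\Sigma$ maximize the determinant on $\mathcal K$. First-order optimality gives $x^\top\Sigma^{-1}x\le n$ whenever $xx^\top\in\mathcal K$. Rounding $\Sigma$ therefore outputs *each* integral feasible solution with probability at least $2^{-n}e^{c\mathcal I}$.

## 6 Conclusion

We showed that pairwise moments account for a universal fraction of the multi-information of hyperplane rounding, and for all but an $O(\|\Sigma-I\|^4)$ fraction near the identity. Up to a constant, the same quantity is a guaranteed coding gain against every source with moments $\Sigma$.

We have not optimized the constant $1/25$, and the constant $c$ produced by the proof of Theorem 2.3 is small. We do not know whether the prediction bound holds with $c=1$, as it does for an exact maximum entropy distribution.
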